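\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\k{\kappa}
\def\Th{\Theta}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}
\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}
\def\fM{\mathfrak{M}}
\def\fD{\mathfrak{D}}
\def\fC{\mathfrak{C}}
\def\fX{\mathfrak{X}}
\def\tr{\operatorname{tr}}
\allowdisplaybreaks

\title{\bf The Cost Ratio of Equilibrium Riccati Equations:\\ Sharp Orders in the State Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
In a time-inconsistent stochastic linear-quadratic problem, the equilibrium Riccati equation gives the cost of the closed-loop equilibrium strategy. We ask by what factor this cost can exceed the precommitted optimum. The coefficients are deterministic and continuous. The weights satisfy the standard positivity conditions, and they are continuously differentiable and nondecreasing in the initial time, with total growth by a factor at most $1+\e$. We prove that in state dimension $n$ the worst-case relative loss is $\min\{\e,\gamma_n\e^2\}$, up to absolute constants. Here $\gamma_n=n$ for general weights of this kind, $\gamma_n=\log^2(n+1)$ for weights given by a nonincreasing discount function, and $\gamma_n=1$ if that function is also convex. In the first two classes the worst-case ratio tends to exactly $1+\e$ as $n\to\infty$. The upper bounds allow the control to enter the diffusion, and the matching examples are deterministic.

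\section{Introduction}

A controller whose preferences change with time, and who cannot commit, follows an equilibrium strategy instead of an optimal one. This paper measures the resulting loss in the stochastic linear-quadratic (SLQ) model. The state $X\in\R^n$ and the control $u\in\R^m$ satisfy
\begin{equation}\label{state}
dX=(AX+Bu)\,ds+(CX+Du)\,dW(s),\quad s\in[t,T],\qquad X(t)=x,
\end{equation}
where $W$ is a one-dimensional Brownian motion. With $|y|_H^2=\langle Hy,y\rangle$, the cost functional is
\begin{equation}\label{cost}
J(t,x;u)=\E_t\Big[\int_t^T\big(|X(s)|^2_{Q(t,s)}+|u(s)|^2_{R(t,s)}\big)ds+|X(T)|^2_{G(t)}\Big].
\end{equation}
The problem is time-inconsistent because the weights depend on the initial time $t$. Its equilibrium Riccati equation (ERE), due to Yong \cite{Y}, is
\begin{equation}\label{ERE}
\left\{\begin{aligned}
&\partial_sP+PA_\Th+A_\Th^\top P+C_\Th^\top PC_\Th+Q(t,s)+\Th^\top R(t,s)\Th=0,\quad 0\le t\le s\le T,\\
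&P(t,T)=G(t).
\end{aligned}\right.
\end{equation}
Here $P=P(t,s)$, $A_\Th=A+B\Th$, $C_\Th=C+D\Th$, and the following are functions of $s$:
\begin{equation}\label{Theta}
\Pi(s)=P(s,s),\qquad M=R(s,s)+D^\top\Pi D,\qquad \Th=-M^{-1}(B^\top\Pi+D^\top\Pi C).
\end{equation}
The feedback $u=\Th X$ is a closed-loop equilibrium strategy: no deviation on a short interval starting at $t$ lowers $J(t,\cdot)$ at first order in the length of that interval.

At time $0$ the equilibrium costs $|x|^2_{P(0,0)}$, whereas a controller who can commit pays $V(x)=\inf_uJ(0,x;u)$. We define the \emph{cost ratio} $\rho$ as the least number $\rho\ge1$ such that
\[
|x|^2_{P(0,0)}\le\rho\,V(x),\qquad x\in\R^n .
\]

Yong \cite{Y} and Ma and Wang \cite{MW} solve \eqref{ERE} for weights that are nondecreasing in $t$. The a priori estimate of \cite{MW} uses this condition to discard the nonnegative term $\partial_tP(s,s)$. If the weights grow in $t$ by a factor at most $\k=1+\e$, the same step gives $\rho\le1+\e$. On the other hand, a strictly convex quadratic functional is flat at its minimum, so one expects a loss of order $\e^2$. This raises a question: \emph{In the worst case, is the loss of first or of second order in $\e$? How much is given away when $\partial_tP(s,s)$ is discarded?}

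The answer depends on the state dimension. Under assumptions (H1)--(H5) below, we show that the supremum of $\rho-1$ over all horizons, control dimensions and data in dimension $n$ is comparable to $\min\{\e,\gamma_n\e^2\}$, with absolute constants (Theorem \ref{main}):
\begin{center}
\begin{tabular}{l|c}
weights&$\gamma_n$\\\hline
general, nondecreasing in $t$&$n$\\
given by a nonincreasing discount function $h(s-t)$&$\log^2(n+1)$\\
given by a convex nonincreasing discount function&$1$
\end{tabular}
\end{center}
Thus hyperbolic discounting and mixtures of exponentials cause a second-order loss, uniformly over all systems. In the first two classes, the worst-case loss becomes of first order once $\e\gamma_n\ge1$, and the bound $\rho\le\k$ is the best one that is independent of $n$ (Theorem \ref{limit}). The proof has three parts.

\smallskip
(i) We keep the discarded term. An exact identity (Lemma \ref{identity}) reduces the upper bound to an estimate of $\E\int_0^T|X(s)|^2_{\partial_tP(s,s)}ds$ along perturbations of the closed-loop system.

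\smallskip
(ii) We prove this estimate with a constant of order $\gamma_n\e$ (Proposition \ref{embedding}). The dimension enters only because the past acts on the future through the current state.

\smallskip
(iii) From any matrix with orthonormal columns we build an exactly solvable game, whose loss is controlled by the norm of a truncation of that matrix (Lemma \ref{game}). The Hilbert matrix gives $\log^2n$. The Haar matrix of size $2^{n-2}$, which can be realized with $n$ states, gives $n$.

\smallskip
Section 2 contains the assumptions and two lemmas. Section 3 proves the a priori estimate, and Section 4 proves the main theorems. Section 5 shows that without monotonicity the cost ratio has no dimension-free bound. Two routine verifications are placed in the Appendix.

\subsection{Literature review on some related topics}

The comparison between commitment and consistent planning goes back to Strotz \cite{S}. For equilibria in continuous time, see Ekeland and Lazrak \cite{EL} and Bj\"ork, Khapko, and Murgoci \cite{BKM}. In the linear-quadratic case, open-loop equilibria were studied by Hu, Jin, and Zhou \cite{HJZ}, and closed-loop ones by Yong \cite{Y}, Dou and L\"u \cite{DL}, Cai et al.\ \cite{Cai}, and Ma and Wang \cite{MW}. These works concern the characterization, existence and uniqueness of equilibria. We know of no earlier determination of the worst-case cost ratio for \eqref{state}--\eqref{cost}.

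The closest result is due to Kleinberg, Oren, and Raghavan \cite[Theorem 2.1]{KOR}. For shortest paths in a graph, they proved that a sophisticated agent with present bias $b$ has cost ratio at most $b$, and that this is tight. The inequality $\rho\le\k$ is the SLQ counterpart. It is implicit in \cite{MW}, and we do not claim it as new. The tight example of \cite{KOR} is a choice between two discrete alternatives. For smooth problems the usual principle is that small biases cause second-order losses; see Akerlof and Yellen \cite{AY}. Our results say how uniformly that principle holds in the SLQ model.

Proposition \ref{embedding} resembles the matrix Carleson embedding theorems of Nazarov, Pisier, Treil, and Volberg \cite{NPTV} and of Culiuc and Treil \cite{CT}. The latter theorem has a constant of order $n^2$. We use neither, and obtain smaller constants from the special form of $\partial_tP(s,s)$. We do borrow the dyadic argument of Rademacher and Menshov (see \cite{KS}), the device of measuring time by the energy of the input from Christ and Kiselev \cite{CK}, and the classical truncation of the Hilbert matrix (see \cite{KP}).

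\section{Preliminary}

Let $\cU$ be the space of square integrable progressively measurable controls on $[0,T]$. We write $S^\dagger$ for the Moore--Penrose inverse of $S$, and $\cC$ for an absolute constant that may change from line to line. The weights are considered for $0\le t\le s\le T$. Fix $\k=1+\e>1$.

\medskip
\noindent\textbf{(H1)} $A,B,C,D,Q,R,G$ are deterministic and continuous, and $Q,R,G$ are symmetric.

\noindent\textbf{(H2)} $Q\ge0$, $G\ge0$, and $R\ge\delta I$ for some $\delta>0$.

\noindent\textbf{(H3)} $Q(t,s)$, $R(t,s)$ and $G(t)$ are nondecreasing in $t$.

\noindent\textbf{(H4)} $\partial_tQ$, $\partial_tR$ and $G'$ exist and are continuous.

\noindent\textbf{(H5)} $Q(s,s)\le\k Q(0,s)$, $R(s,s)\le\k R(0,s)$, and $G(T)\le\k G(0)$.

\medskip
Under (H1)--(H4), the ERE has a unique continuous positive semi-definite solution, and $\Th$ is continuous \cite[Theorem 4.2]{MW}; see also \cite{Y}. Assumption (H5) fixes the size of the time-inconsistency.

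Let $\fM$ be the class of problems satisfying (H1)--(H5). Let $\fD\subset\fM$ consist of those with
\[
Q(t,s)=h(s-t)\widetilde Q(s),\qquad R(t,s)=h(s-t)\widetilde R(s),\qquad G(t)=h(T-t)\widetilde G,
\]
where $h\in C^1[0,T]$ is nonincreasing, $h(0)=1$, and $h(T)\ge1/\k$. Let $\fC\subset\fD$ consist of those with $h$ convex. We put $\gamma_n=n$, $\log^2(n+1)$, $1$ for the classes $\fM$, $\fD$, $\fC$, respectively.

Let $\nu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. Set
\[
L(t,s)=Q(t,s)+\Th(s)^\top R(t,s)\Th(s)\quad(s<T),\qquad L(t,T)=G(t).
\]
Let $\Phi(r,\cdot)$ be the fundamental matrix of $dX=A_\Th X\,ds+C_\Th X\,dW$ with $\Phi(r,r)=I$. It\^o's formula gives
\begin{equation}\label{rep}
P(t,r)=\E\int_{[r,T]}\Phi(r,s)^\top L(t,s)\Phi(r,s)\,\nu(ds),\qquad t\le r.
\end{equation}
By (H3)--(H5),
\begin{equation}\label{dL}
\partial_tL\ge0,\qquad \int_0^s\partial_tL(r,s)\,dr\le\e L(0,s),
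\end{equation}
and therefore
\begin{equation}\label{Z}
Z(r):=\partial_tP(r,r)=\E\int_{[r,T]}\Phi(r,s)^\top\partial_tL(r,s)\Phi(r,s)\,\nu(ds)\ge0 .
\end{equation}

For a pair of processes $z=(X,u)$, let $\|z\|_0^2$ be the right side of \eqref{cost} at $t=0$. Let $\|z\|_d^2$ be the same expression with the diagonal weights $Q(s,s)$, $R(s,s)$, $G(T)$. Then
\begin{equation}\label{norms}
\|z\|_0^2\le\|z\|_d^2\le\k\|z\|_0^2.
\end{equation}
We also write $\|v\|_M^2=\E\int_0^T|v(s)|^2_{M(s)}ds$.

\begin{lemma}\label{identity}
Let {\rm(H1)--(H4)} hold. Let $z=(X,u)$ solve \eqref{state} with $X(0)=x$ and $u\in\cU$, and put $v=u-\Th X$. Then
\begin{equation}\label{id}
\|z\|_d^2=|x|^2_{P(0,0)}+\|v\|_M^2+\E\int_0^T|X(s)|^2_{Z(s)}ds.
\end{equation}
In particular, $\rho\le\k$ if {\rm(H5)} also holds.
\end{lemma}

\begin{proof}
We have $\Pi'(s)=\partial_sP(s,s)+Z(s)$. By \eqref{ERE} at $t=s$, the drift of $|X|^2_\Pi$ plus the running cost $|X|^2_{Q(s,s)}+|\Th X+v|^2_{R(s,s)}$ equals
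\[
|X|_Z^2+2\langle(B^\top\Pi+D^\top\Pi C+M\Th)X,v\rangle+|v|_M^2 .
\]
The middle term vanishes by \eqref{Theta}. Integrating and taking expectations gives \eqref{id}. The last assertion follows from \eqref{Z} and \eqref{norms}.
\end{proof}

\begin{lemma}\label{trace}
Let all the matrices below be positive semi-definite and of size $n\times n$.

{\rm(i)} If $\ker S\subset\ker O$, then $O\le\tr(S^\dagger O)\,S$.

{\rm(ii)} For finite families $(O_j)$ and $(S_j)$,
\[
\sum_j\big(\tr O_jS_j\big)^{1/2}\le\Big(n\sum_{j,k}\tr O_jS_k\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
For (i), bound $(S^\dagger)^{1/2}O(S^\dagger)^{1/2}$ by its trace times the identity, and conjugate by $S^{1/2}$. For (ii), put $S=\sum_kS_k$. By (i), $\tr O_jS_j\le\tr(S^\dagger S_j)\tr(O_jS)$. Since $\sum_j\tr(S^\dagger S_j)\le n$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{A priori estimates}

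For $v\in\cU$, let $X^v$ solve \eqref{state} with $X(0)=0$ and $u=\Th X+v$. For a process $\xi$ and a Borel set $F\subset\R$, write
\[
\|\xi\|_F^2=\E\int_F|\xi(s)|^2_{L(0,s)}\,\nu(ds).
\]
Let $\Lambda$ and $\Gamma$ be the least constants such that, for all $v\in\cU$,
\[
\|X^v\|^2_{[0,T]}\le\Lambda\|v\|_M^2,\qquad \E\int_0^T|X^v(r)|^2_{Z(r)}dr\le\Gamma\|v\|_M^2 .
\]
Both are finite by the standard estimates for linear SDEs.

\begin{proposition}\label{embedding}
There is an absolute constant $\cC_0\ge1$ such that $\Gamma\le\cC_0\gamma_n\e\Lambda$ for every problem in $\fM$, $\fD$ or $\fC$, with the corresponding $\gamma_n$.
\end{proposition}

Fix $v\in\cU$ and $\eta>0$. For an interval $I\subset\R$, put
\[
X_I=X^{v\chi_I},\qquad \mu(I)=\int_{I\cap[0,T]}\big(\Lambda\,\E|v(t)|^2_{M(t)}+\eta\big)dt,\qquad \ell=\mu([0,T]).
\]
The process $X_I$ is additive in $I$, and $X_I(s)$ depends only on $I\cap[0,s]$. By the definition of $\Lambda$,
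\begin{equation}\label{bessel}
\|X_I\|^2_{[0,T]}\le\mu(I).
\end{equation}
If $I\subset(-\infty,t]$ and $s\ge t$, then $X_I(s)=\Phi(t,s)X_I(t)$, and the two factors are independent. So \eqref{Z} and Fubini's theorem give
\begin{equation}\label{cI}
\cI:=\E\int_0^T|X^v(r)|^2_{Z(r)}dr=\E\int_{[0,T]}\int_0^s|X_{(0,r]}(s)|^2_{\partial_tL(r,s)}\,dr\,\nu(ds).
\end{equation}
It suffices to prove $\cI\le\cC\gamma_n\e\ell$, and then let $\eta\to0$.

For $0\le t<T$ and $F\subset[t,\infty)$, define
\[
O_t(F)=\E\int_F\Phi(t,s)^\top L(0,s)\Phi(t,s)\,\nu(ds),\qquad \sigma_t(F)=\tr\big(P(0,t)^\dagger O_t(F)\big).
\]
Then
\begin{equation}\label{markov}
\|X_I\|_F^2=\E|X_I(t)|^2_{O_t(F)}\qquad\text{for }I\subset(-\infty,t].
\end{equation}
By \eqref{rep}, $O_t([t,T])=P(0,t)$. Hence $\sigma_t$ is a positive measure of total mass at most $n$, and it has no atoms in $[t,T)$.

\begin{lemma}\label{local}
Let $0\le t<T$, $F\subset[t,\infty)$, and let $I_0\subset(-\infty,t]$ be an interval. Let $I(\cdot)$ be a measurable family of subintervals of $I_0$. Then
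\begin{align}
\E\int_F|X_{I(s)}(s)|^2_{L(0,s)}\,\nu(ds)&\le\sigma_t(F)\mu(I_0),\label{loc1}\\
\E\int_F\int_0^s|X_{I(r)}(s)|^2_{\partial_tL(r,s)}\,dr\,\nu(ds)&\le\e\,\sigma_t(F)\mu(I_0).\label{loc2}
\end{align}
\end{lemma}

\begin{proof}
Put $S=P(0,t)$. By \eqref{bessel} and \eqref{markov}, $\E|X_I(t)|_S^2\le\mu(I_0)$ for every interval $I\subset I_0$. Let $H$ be $L(0,s)$ or $\partial_tL(r,s)$, and put $O=\E[\Phi(t,s)^\top H\Phi(t,s)]$. By \eqref{rep} and \eqref{dL}, $\ker S\subset\ker O$ for $\nu$-almost every $s$ and almost every $r$. Lemma \ref{trace}(i) gives
\[
\E|X_I(s)|_H^2=\E|X_I(t)|_O^2\le\tr(S^\dagger O)\,\mu(I_0).
\]
Integrate this inequality, using \eqref{dL} for \eqref{loc2}.
\end{proof}

\subsection{Discounted costs}

\begin{proof}[Proof of Proposition \ref{embedding} for $\fC$ and $\fD$]
In these classes $\partial_tL(r,s)=-h'(s-r)L(0,s)/h(s)$. Hence
\begin{equation}\label{lag}
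\cI\le\frac1{h(T)}\int_0^T-h'(\tau)\,\cE(\tau)\,d\tau,\qquad 
\cE(\tau)=\E\int_{[0,T]}|X_{(0,s-\tau]}(s)|^2_{L(0,s)}\,\nu(ds).
\end{equation}
Note that $h(T)^{-1}\int_0^T-h'(\tau)\,d\tau\le\e$.

\medskip
\textbf{Step 1: convex $h$.} For $0<\tau\le\lambda$ and $r=s-\tau$, we have $X_{(0,s-\tau]}(s)=X^v(s)-X_{(r,r+\lambda]}(s)$. By \eqref{bessel},
\[
\int_0^\lambda\cE(\tau)\,d\tau\le2\lambda\ell+2\int_\R\mu\big((r,r+\lambda]\big)dr=4\lambda\ell .
\]
The function $-h'$ is nonnegative and nonincreasing, so it is a superposition of the functions $\chi_{(0,\lambda)}$. Thus \eqref{lag} gives $\cI\le4\e\ell$.

\medskip
\textbf{Step 2: general $h$.} Fix $\tau>0$, and let $d\ge0$ be the least integer with $2^d\ge n$. By \eqref{bessel}, the point $s=T$ contributes at most $\ell$ to $\cE(\tau)$. Cover $[0,T)$ by the sets $F=[t,t+\tau)\cap[0,T)$ with $t=0,\tau,2\tau,\dots$. For $s\in F$,
\begin{equation}\label{three}
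X_{(0,s-\tau]}(s)=X^v(s)-X_{(t,t+\tau]}(s)-X_{(s-\tau,t]}(s).
\end{equation}
Summed over all $F$, the squared norm of each of the first two terms is at most $\ell$.

For the third term, choose $t=s_0\le s_1\le\dots\le s_{2^d}=t+\tau$ such that $F_i=F\cap[s_{i-1},s_i)$ satisfies $\sigma_t(F_i)\le1$. Put $I_i=(s_{i-1}-\tau,s_i-\tau]$. For $s\in F_i$,
\[
X_{(s-\tau,t]}(s)=X_{(s-\tau,s_i-\tau]}(s)+\sum_{i'>i}X_{I_{i'}}(s).
\]
By \eqref{loc1}, the first summand has squared norm on $F$ at most $\sum_i\mu(I_i)=\mu((t-\tau,t])$.

The set $\{i+1,\dots,2^d\}$ is the disjoint union of sets $B_l(i)$, $0\le l<d$, defined as follows. If the dyadic block of $2^l$ indices containing $i$ is a left child, then $B_l(i)$ is its right sibling. Otherwise $B_l(i)$ is empty. For fixed $l$, the set $B_l(i)$ is constant on each block, and different blocks give disjoint sets. By \eqref{bessel}, the part of the sum coming from $B_l(i)$ has squared norm on $F$ at most $\mu((t-\tau,t])$.

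So the third term in \eqref{three} has squared norm on $F$ at most $(d+1)^2\mu((t-\tau,t])$. Summing over $F$, we get $\cE(\tau)\le[(d+3)^2+1]\ell$. Now \eqref{lag} gives $\cI\le\cC\e\ell\log^2(n+1)$.
\end{proof}

\subsection{General monotone weights}

Here the lag at which a weight changes may depend on $s$ and on the direction in the state space. All time scales must therefore be treated together.

\begin{proof}[Proof of Proposition \ref{embedding} for $\fM$]
Relabel each time $t$ by $\mu([0,t])$, and replace $\nu$ and $\partial_tL(r,s)\,dr$ by their images. This does not affect \eqref{dL}, \eqref{bessel}--\eqref{markov} or Lemma \ref{local}. The time interval is now $[0,\ell]$, and $\mu(I)=|I\cap[0,\ell]|$, where $|\cdot|$ denotes length.

\medskip
\textbf{Step 1: dyadic blocks.} For a dyadic interval $F=[k2^j,(k+1)2^j)$ with parent $\widehat F$, put
\[
a_F=(k-4)2^j,\quad I_F=(a_{\widehat F},a_F],\quad U_F'=F-4|F|,\quad U_F=F-2|F|,\quad F^+=[(k-2)2^j,(k+1)2^j).
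\]
Then $|I_F|\le5|F|$, and the translates $U'_F$ and $U_F$ lie between $I_F$ and $F$. Fix $j_0\in\mathbb Z$. Let $\cD$ be the finite family of those $F$ with $j\ge j_0$, $a_F>0$ and $k2^j\le\ell$. For any other $F$ with $j\ge j_0$, either $I_F$ misses $(0,\ell]$ or $F$ misses $[0,\ell]$. For $F\in\cD$, both $U'_F$ and $U_F$ lie in $[0,\ell)$.

Define
\[
\beta_j(t)=\sigma_t\big((t+2^j,t+8\cdot2^j]\big),\qquad \beta_F=\int_{U'_F}\beta_j(t)\,dt\quad(F\in\cD,\ |F|=2^j).
\]
Each point lies in at most three of the windows defining $\beta_j(t)$. Hence
\begin{equation}\label{beta}
\sum_j\beta_j(t)\le3n,\qquad\sum_{F\in\cD}\beta_F\le3n\ell .
\end{equation}
If $t\in U'_F$, then $I_F\subset(-\infty,t]$ and $F^+\subset(t+2^j,t+8\cdot2^j]$. Apply Lemma \ref{local} and average over $t\in U'_F$. This gives
\begin{equation}\label{block}
\|X_{I_F}\|^2_{F^+}\le5\beta_F,\qquad 
\E\int_F\int_{I_F\cap(0,s)}|X_{(r,a_F]}(s)|^2_{\partial_tL(r,s)}\,dr\,\nu(ds)\le5\e\beta_F .
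\end{equation}

\medskip
\textbf{Step 2: summability of the block norms.} Estimate \eqref{block} controls the squares of the block norms. We need a bound on the norms themselves:
\begin{equation}\label{l1}
\cS:=\sum_{F\in\cD}|F|^{1/2}\|X_{I_F}\|_F\le10\,n\ell .
\end{equation}
For $t\in[0,\ell)$, let $\cD(t)=\{F\in\cD:t\in U_F\}$. This family contains at most one interval of each length. If $F\in\cD(t)$, then $I_F\subset(-\infty,t]$ and $F\subset(t+|F|,t+3|F|)$. Apply Lemma \ref{trace}(ii) to the matrices
\[
|F|^{-1/2}O_t(F)\quad\text{and}\quad|F|^{-1/2}\,\E\big[X_{I_F}(t)X_{I_F}(t)^\top\big],\qquad F\in\cD(t).
\]
By \eqref{markov}, we obtain
\[
\sum_{F\in\cD(t)}|F|^{-1/2}\|X_{I_F}\|_F\le\sqrt{nf(t)},\qquad 
f(t)=\sum_{F,F'\in\cD(t)}\frac{\|X_{I_{F'}}\|_F^2}{(|F||F'|)^{1/2}} .
\]
The integral of the left side over $[0,\ell)$ is $\cS$. Thus $\cS^2\le n\ell\int_0^\ell f(t)\,dt$.

Consider first the pairs with $|F'|\le|F|=2^j$. By \eqref{loc1}, $\|X_{I_{F'}}\|_F^2\le5|F'|\beta_j(t)$. Summing a geometric series and using \eqref{beta}, we see that these pairs contribute at most $18\sum_j\beta_j(t)\le54n$ to $f(t)$.

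Next consider the pairs with $|F|=2^{-i}|F'|$, $i\ge1$. Such a pair occurs only for $t\in U_F\cap U_{F'}$. This set has length at most $|F|$, and if it is nonempty then $F\subset(F')^+$. Intervals $F$ of equal length are disjoint. By \eqref{block} and \eqref{beta}, these pairs contribute at most
\[
\sum_{F'\in\cD}\sum_{i\ge1}2^{-i/2}\|X_{I_{F'}}\|^2_{(F')^+}\le13\sum_{F'\in\cD}\beta_{F'}\le39\,n\ell
\]
to $\int_0^\ell f(t)\,dt$. So this integral is at most $93n\ell$, and \eqref{l1} follows.

\medskip
\textbf{Step 3: summation by parts.} Fix $s\in[0,\ell]$. Let $F_j$ be the dyadic interval of length $2^j$ containing $s$, and put
\[
a_j=a_{F_j},\qquad \xi_j=X_{(a_j,s]}(s),\qquad Y_j=L(a_j\vee0,s)-L(0,s).
\]
The intervals $I_{F_j}=(a_{j+1},a_j]$ partition $(-\infty,s)$. Also $0\le Y_j\le\e L(0,s)$, and $Y_j=0$ for large $j$. For positive $r\in I_{F_j}$,
\[
X_{(0,r]}(s)=X^v(s)-X_{(r,a_j]}(s)-\xi_j .
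\]
Hence the part of \eqref{cI} with $r\le a_{j_0}$ is at most $3(\cI_1+\cI_2+\cI_3)$, where the three integrals correspond to these three terms. By \eqref{dL}, \eqref{bessel}, \eqref{beta} and \eqref{block}, we have $\cI_1\le\e\ell$ and $\cI_2\le15\e n\ell$. The integrand of $\cI_3$ with respect to $\E\,\nu(ds)$ is
\[
\sum_{j\ge j_0}|\xi_j|^2_{Y_j-Y_{j+1}}=|\xi_{j_0}|^2_{Y_{j_0}}+\sum_{j\ge j_0}\big\langle Y_{j+1}X_{I_{F_j}}(s),\,\xi_{j+1}+\xi_j\big\rangle .
\]
Let $F$ have length $2^j$ and right endpoint $e_F$. As $s$ ranges over $F$, we have $\xi_j=X_{(a_F,e_F]}(s)$ and $\xi_{j+1}=X_{(a_{\widehat F},e_F]}(s)$. These two intervals do not depend on $s$, and their lengths are at most $5|F|$ and $10|F|$. Moreover, the intervals $(a_F,e_F]$ with $|F|=2^{j_0}$ cover each point five times. By \eqref{bessel}, the Cauchy--Schwarz inequality and \eqref{l1},
\[
\cI_3\le5\e\ell+(\sqrt5+\sqrt{10})\,\e\,\cS\le65\,\e n\ell .
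\]
Letting $j_0\to-\infty$, we conclude by monotone convergence that $\cI\le243\,\e n\ell$.
\end{proof}

\section{The worst-case cost ratio}

For $\fX\in\{\fM,\fD,\fC\}$, let $\rho_n^{\fX}(\k)$ be the supremum of $\rho$ over all problems in $\fX$ with state dimension $n$. The horizon, the control dimension and all the data vary in this supremum, including $h$ for $\fD$ and $\fC$.

\begin{theorem}\label{main}
There is an absolute constant $\cC$ such that, for each of the three classes, all $n\ge1$ and all $\k=1+\e>1$,
\[
\cC^{-1}\min\{\e,\gamma_n\e^2\}\le\rho_n^{\fX}(\k)-1\le\cC\min\{\e,\gamma_n\e^2\}.
\]
\end{theorem}

\begin{theorem}\label{limit}
For every $\k>1$, we have $\rho_n^{\fD}(\k)\le\rho_n^{\fM}(\k)\le\k$, and
\[
\lim_{n\to\infty}\rho_n^{\fD}(\k)=\lim_{n\to\infty}\rho_n^{\fM}(\k)=\k .
\]
\end{theorem}

In both theorems, the lower bounds hold already for $m=1$ and $A=C=D=0$.

\subsection{Upper bounds}

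\begin{proof}[Proof of the upper bounds in Theorems \ref{main} and \ref{limit}]
Lemma \ref{identity} gives $\rho-1\le\e$. This is all that is needed for Theorem \ref{limit}, and it suffices for Theorem \ref{main} if $\cC_0\gamma_n\e>1/4$. Assume from now on that $\cC_0\gamma_n\e\le1/4$. In particular, $\e\le1$.

Write $z^v=(X^v,\Th X^v+v)$. By \eqref{id}, $\|z^v\|_0^2\le\|z^v\|_d^2\le(1+\Gamma)\|v\|_M^2$. Since $R(0,s)\le M(s)$,
\[
\|X^v\|_{[0,T]}=\|z^v-(0,v)\|_0\le\big(\sqrt{1+\Gamma}+1\big)\|v\|_M .
\]
With Proposition \ref{embedding}, this gives $\Lambda\le4+2\Gamma\le4+\Lambda/2$. As $\Lambda$ is finite,
\begin{equation}\label{Gamma}
\Lambda\le8,\qquad\Gamma\le8\cC_0\gamma_n\e .
\end{equation}

Fix $x$, and let $\bar z=(\bar X,\Th\bar X)$ be the equilibrium pair starting at $x$. The functional $J(0,x;\cdot)$ is uniformly convex, so it has a minimizer. The optimal pair can be written as $\bar z+z^v$ for some $v\in\cU$. Optimality gives $\langle\bar z+z^v,z^v\rangle_0=0$. Hence the loss $\Delta=\|\bar z\|_0^2-V(x)$ satisfies
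\[
\Delta=\|z^v\|_0^2=-\langle\bar z,z^v\rangle_0 .
\]
Apply \eqref{id} to $\bar z$, then to $z^v$, and then in polarized form. We get
\[
\E\int_0^T|\bar X|_Z^2\,ds\le\e\|\bar z\|_0^2,\qquad \|v\|_M^2\le\k\Delta,\qquad 
\langle\bar z,z^v\rangle_d=\E\int_0^T\langle Z\bar X,X^v\rangle\,ds .
\]
The form $\langle\cdot,\cdot\rangle_d-\langle\cdot,\cdot\rangle_0$ lies between $0$ and $\e\langle\cdot,\cdot\rangle_0$. Therefore
\[
\Delta=\langle\bar z,z^v\rangle_d-\langle\bar z,z^v\rangle_0-\E\int_0^T\langle Z\bar X,X^v\rangle\,ds
\le\big(\e+\sqrt{\e\k\Gamma}\big)\|\bar z\|_0\sqrt\Delta .
\]
By \eqref{Gamma} and $\|\bar z\|_0^2\le\k V(x)$, we obtain $\Delta\le\cC\gamma_n\e^2V(x)$.
\end{proof}

\subsection{Lower bounds}

By a \emph{game} we mean a list $\cJ_0,\dots,\cJ_N$ of quadratic polynomials on $\R^N$ with positive definite Hessians and $\min\cJ_0>0$. Player $j\ge1$ observes $u_1,\dots,u_{j-1}$ and chooses $u_j$ to minimize $\cJ_j$, anticipating the later moves. Each step of backward induction minimizes a strictly convex quadratic function of one variable. So the outcome $\bar u$ is unique and depends continuously on the coefficients, and so does the \emph{ratio} $\cJ_0(\bar u)/\min\cJ_0$. Adding a function of $u_1,\dots,u_{j-1}$ to $\cJ_j$ does not change $\bar u$.

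For $\theta\in\{0,\dots,N\}$, put $w_\theta(j)=1$ if $j\le\theta$, and $w_\theta(j)=\k$ if $j>\theta$.

\begin{lemma}\label{game}
Let $K$ be a real matrix whose $N$ columns are orthonormal. Attach a threshold $\tau_k\in\{0,\dots,N\}$ to its $k$-th row. Let $K^-_{kj}=K_{kj}$ for $j\le\tau_k$, and $K^-_{kj}=0$ otherwise. Suppose that the operator norm $\alpha=\|K^-\|$ is positive, and put $\zeta=\sqrt{1+\e\alpha^2}$. Then there is a game
\begin{equation}\label{form}
\cJ_j(u)=\sum_\iota w_{\theta_\iota}(j)\big(c_\iota+\langle q_\iota,u\rangle\big)^2,
\end{equation}
in which each $q_\iota$ is a multiple of a row of $K$ or of $K^-$, whose ratio is at least
\begin{equation}\label{ratio}
\frac{\k}{1+2\e/(1+\zeta)}=1+\frac{\e(\zeta-1)}{\zeta+1+2\e}.
\end{equation}
\end{lemma}

\begin{proof}
Choose unit vectors $v,\omega$ with $K^-v=\alpha\omega$. Put $p=1/(1+\zeta)$ and
\[
\widehat K=\begin{pmatrix}\sqrt p\,K\\ \sqrt{1-p}\,K\end{pmatrix},\qquad
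\widehat K^-=\begin{pmatrix}\sqrt p\,K^-\\0\end{pmatrix},\qquad
c=\begin{pmatrix}\sqrt{1-p}\,\omega\\-\sqrt p\,\omega\end{pmatrix}.
\]
Then $\widehat K^\top\widehat K=I$, $\widehat K^\top c=0$ and $|c|=1$. Give the upper rows their original thresholds and the lower rows the threshold $0$. Call these thresholds $\theta_k$, so that $\widehat K^-$ is the corresponding truncation of $\widehat K$. Define
\[
\cJ_j(u)=\sum_kw_{\theta_k}(j)\Big[(c+\widehat Ku)_k^2+\e\,(c+\widehat K^-u)_k^2\Big].
\]

We claim that every player chooses $0$ after every history. Suppose that this is true for the players after $j$, and consider $u=(u_1,\dots,u_j,0,\dots,0)$. If $j\le\theta_k$, then $(\widehat K^-u)_k=(\widehat Ku)_k$. If $j>\theta_k$, then $(\widehat K^-u)_k$ does not involve $u_j$. In both cases the $k$-th term has derivative $2\k\widehat K_{kj}(c+\widehat Ku)_k$ with respect to $u_j$. Hence
\[
\partial_{u_j}\cJ_j(u)=2\k\big(\widehat K^\top(c+\widehat Ku)\big)_j=2\k u_j,
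\]
and player $j$ also chooses $0$. Thus $\bar u=0$ and $\cJ_0(\bar u)=\k$.

On the other hand, $\cJ_0(u)=1+|u|^2+\e|c+\widehat K^-u|^2$. Along the line $u=-yv$,
\[
\min_{y\in\R}\Big\{1+y^2+\e\big(\sqrt{1-p}-y\sqrt p\,\alpha\big)^2+\e p\Big\}
=1+\e p+\frac{\e(1-p)}{1+\e p\alpha^2}=1+2\e p,
\]
because $1+\e p\alpha^2=\zeta$ and $1-p=\zeta p$. This proves \eqref{ratio}.
\end{proof}

The next two lemmas are proved in the Appendix. Fix a smooth function $\varphi$ supported in $(0,\frac14)$ with $\int\varphi^2=1$.

\begin{lemma}\label{realize}
Let $m=1$, $A=C=D=0$, $G=0$, $T\ge N+1$, and $B(s)=\sum_{j=1}^N\varphi(s-j)b_j$ with $b_j\in\R^n$. Assume {\rm(H1)--(H2)}, and that $R(t,s)=\delta$ for $s\le N+\frac14$. Assume also that, for $1\le j\le N$,
\[
Q(t,s)=0\ \text{ if }s\in[j,j+\tfrac14],\qquad Q(t,s)=Q(j,s)\ \text{ if }t\in[j,j+\tfrac14].
\]
Then the ERE has a unique continuous positive semi-definite solution. Moreover, $|x|^2_{P(0,0)}=\cJ_0(\bar u)$ and $V(x)\le\min\cJ_0$, where $\bar u$ is the backward induction outcome for
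\[
\cJ_j(u)=\delta|u|^2+\int_j^T\Big|x+\sum_{i<s}b_iu_i\Big|^2_{Q(j,s)}ds,\qquad 0\le j\le N.
\]
\end{lemma}

\begin{lemma}\label{scalar}
For every $\k>1$, we have $\rho_1^{\fC}(\k)\ge(1+\k)^2/(4\k)=1+\e^2/(4\k)$.
\end{lemma}

The constant in Lemma \ref{scalar} is that of the Kantorovich inequality.

\begin{proof}[Proof of the lower bounds in Theorems \ref{main} and \ref{limit}]
\ 

\textbf{Step 1: the class $\fD$.} Let $n\ge2$ and $N=n-1$. Put $H_{kj}=1/(\pi(k-j+\frac12))$ for $1\le k,j\le N$. This is a finite section of the Toeplitz matrix with the unimodular symbol $ie^{-iy/2}$, $0<y<2\pi$. Hence $\|H\|\le1$. Let $K$ consist of the rows of $H$, the $k$-th with threshold $k$, followed by the rows of $(I-H^\top H)^{1/2}$, with threshold $0$. Testing $K^-$ on a constant vector gives
\[
\alpha^2\ge\frac1{\pi^2N}\sum_{k=1}^N\log^2(k+1)\ge\cC^{-1}\log^2(n+1).
\]

Take the game \eqref{form} for this $K$, and put $\hat q_\iota=(c_\iota,q_\iota)\in\R^n$. Let $e_0,\dots,e_N$ be the standard basis of $\R^n$, and let $x=e_0$ and $b_j=e_j$. After the last move, the state is $(1,u)$. Take $T=2N+2$, $\widetilde R=\delta$, $\widetilde G=0$, and
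\[
\widetilde Q(s)=\k\sum_\iota\varphi(s-N-1-\theta_\iota)^2\,\hat q_\iota\hat q_\iota^\top .
\]
Let $h$ be smooth and nonincreasing, equal to $1$ on $[0,N+\frac14]$ and to $1/\k$ on $[N+\frac34,T]$.

Suppose that $t\in[j,j+\frac14]$ and that $s$ lies in the support of the $\iota$-th term. Then $s-t\le N+\frac14$ if $j>\theta_\iota$, and $s-t\ge N+\frac34$ if $j\le\theta_\iota$. Hence $\k h(s-t)=w_{\theta_\iota}(j)$. So Lemma \ref{realize} applies, and its game is \eqref{form} with $\delta|u|^2$ added. Letting $\delta\to0$, we see that $\rho_n^{\fD}(\k)$ is at least \eqref{ratio}.

\medskip
\textbf{Step 2: the class $\fM$.} Let $n\ge3$, $d=n-2$ and $N=2^d$. Let $K$ be the Haar matrix. It has the constant row $N^{-1/2}(1,\dots,1)$, to which we give threshold $0$. It also has a row $|I|^{-1/2}(\chi_{I_-}-\chi_{I_+})$ for each dyadic block $I\subset\{1,\dots,N\}$ with $|I|\ge2$, where $I_-$ and $I_+$ are the left and right halves of $I$. We give this row the threshold $\max I_-$. Testing $K^-$ on a constant vector gives
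\begin{equation}\label{haar}
\alpha^2\ge\sum_I\frac{|I|}{4N}=\frac{n-2}4 .
\end{equation}

We realize the game \eqref{form} using one state coordinate for each scale. Number the coordinates $0,\dots,d+1$, take $x=e_0$, and fix $\lambda>1$. The vector $b_j$ has $0$-th coordinate $0$ and last coordinate $1$. For $1\le l\le d$, suppose that $j$ lies in the $i$-th block $I$ of length $2^l$, counted from the left. Then the $l$-th coordinate of $b_j$ is $\lambda^i$ if $j\in I_-$, and $-\lambda^i$ if $j\in I_+$.

After a move $j\in I$, the $l$-th coordinate of the state, multiplied by $\lambda^{-i}$, equals
\[
\sum_{j'\in I,\ j'\le j}(\chi_{I_-}-\chi_{I_+})(j')\,u_{j'}
\]
plus a linear form in $u$ that tends to $0$ as $\lambda\to\infty$. Taking $j=\max I$ recovers the row of $K$ indexed by $I$, and taking $j=\max I_-$ recovers the row of $K^-$. The constant row is recovered from the last coordinate after move $N$. The $0$-th coordinate always equals $1$.

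Thus for each $\iota$ there are a move $j_\iota$ and a vector $\hat q_\iota\in\R^n$ such that the inner product of $\hat q_\iota$ with the state after move $j_\iota$ tends to $c_\iota+\langle q_\iota,u\rangle$ as $\lambda\to\infty$. Take $T=N+1$, $R=\delta$, $G=0$, and
\begin{equation}\label{Qhaar}
Q(t,s)=\sum_\iota w_{\theta_\iota}(t)\,\varphi\big(s-j_\iota-\tfrac12\big)^2\,\hat q_\iota\hat q_\iota^\top .
\end{equation}
Here $w_\theta$ is extended to a smooth nondecreasing function, equal to $1$ for $t\le\theta+\frac14$ and to $\k$ for $t\ge\theta+1$. This problem belongs to $\fM$, and Lemma \ref{realize} applies. The terms with $j_\iota<j$ involve only $u_1,\dots,u_{j-1}$, so we may add them to the cost of player $j$. The resulting game tends to \eqref{form} as $\delta\to0$ and $\lambda\to\infty$. Hence $\rho_n^{\fM}(\k)$ is at least \eqref{ratio}.

\medskip
\textbf{Step 3: conclusion.} In Steps 1 and 2, $\alpha\to\infty$ as $n\to\infty$, so \eqref{ratio} tends to $\k$. This proves Theorem \ref{limit}.

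If $\e\le1$, then \eqref{ratio} is at least $1+\frac1{11}\min\{\e,\alpha^2\e^2\}$. This gives the lower bound in Theorem \ref{main} for $\fD$ and $\fM$ when $n\ge3$ and $\e\le1$. In all the remaining cases, $\min\{\e,\gamma_n\e^2\}\le\cC\min\{\e,\e^2\}$. We then use Lemma \ref{scalar}, adding idle state coordinates, together with $\fC\subset\fD\subset\fM$ and $\e^2/(4\k)\ge\frac18\min\{\e,\e^2\}$.
\end{proof}

\section{The case with non-monotone weights}

The bound $\rho\le\k$ depends on (H3), and not only on the weights staying within a factor $\k$ of their initial values.

\begin{proposition}
Let $\k=1+\e>1$ and $n\ge3$. There is a deterministic problem in dimension $n$ satisfying {\rm(H1)}, {\rm(H2)} and {\rm(H4)}, with $R$ constant, $G=0$ and $Q(0,s)\le Q(t,s)\le\k Q(0,s)$, whose ERE is uniquely solvable and for which
\[
\rho\ge\Big(\frac{\e}{1+\k}\Big)^2\big(\sqrt{n-2}-1\big)^2 .
\]
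\end{proposition}

\begin{proof}
Let $K$ and $\tau_k$ be the Haar matrix and the thresholds used in \eqref{haar}. Choose a unit vector $c$ with $|(K^-)^\top c|=\alpha$. Put $\cJ_0(u)=|Ku+c|^2+|Ku-c|^2=2|u|^2+2$. For $j\ge1$, put
\[
\cJ_j(u)=\sum_k\Big[w_{\tau_k}(j)(Ku+c)_k^2+\big(1+\k-w_{\tau_k}(j)\big)(Ku-c)_k^2\Big].
\]
The quadratic part of $\cJ_j$ is $(1+\k)|u|^2$, so no player's choice depends on the other moves. Minimizing in $u_j$ gives
\[
\bar u=\frac{\e}{1+\k}(2K^--K)^\top c .
\]
By \eqref{haar}, the ratio $1+|\bar u|^2$ is at least $1+(\e/(1+\k))^2(\sqrt{n-2}-1)^2$. Realize this game as in \eqref{Qhaar}, now using smooth weights with values in $[1,\k]$ that equal $1$ at $t=0$ and are constant on each $[j,j+\frac14]$. Lemma \ref{realize} does not require (H3). Taking $\delta$ small and $\lambda$ large completes the proof.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{realize}]
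Outside the intervals $[j,j+\frac14]$ we have $B=0$, and hence $\Th=0$. We determine $\Th$ on these intervals for $j=N,\dots,1$ in turn.

For $t\in[j,j+\frac14]$, the linear equation for $P(t,\cdot)$ has data independent of $t$. So $P(t,s)=P(j,s)$ for $s\ge t$. On $[j,j+\frac14]$, the ERE therefore reduces to the classical Riccati equation with state weight $0$, control weight $\delta$ and terminal value $P(j,j+\frac14)$. By \eqref{rep}, this terminal value represents the cost to player $j$ of the play that follows. The classical equation has a unique solution, and its feedback is optimal for that terminal cost \cite[Chapter 6]{YZ}. This determines $\Th$, and then \eqref{rep} determines $P$.

During $[j,j+\frac14]$ the state changes by $b_ju_j$, where $u_j=\int\varphi(s-j)u(s)\,ds$. The cheapest control with a given value of $u_j$ is $u_j\varphi(s-j)$, and it costs $\delta u_j^2$. So the equilibrium control on this interval is exactly the backward induction move of player $j$, and $|x|^2_{P(0,0)}=\cJ_0(\bar u)$. Finally, the controls $\sum_ju_j\varphi(s-j)$ are admissible, so $V(x)\le\min\cJ_0$.
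\end{proof}

\begin{proof}[Proof of Lemma \ref{scalar}]
Take $n=m=1$, $T=3$, $A=C=D=0$, $\widetilde Q=0$, $\widetilde R=1$, $\widetilde G=\k$, and
\[
h(\tau)=\k^{-1}+(1-\k^{-1})(1-\tau)_+^2,\qquad B(s)=\eta^{-1/2}\varphi\big((s-1)/\eta\big),\qquad0<\eta<1 .
\]
This problem belongs to $\fC$. The control acts only on $[1,1+\eta]$, where the weight $R(0,s)$ equals $1/\k$. Since $G(0)=1$, we find
\[
V(1)=\min_{y\in\R}\big\{y^2/\k+(1+y)^2\big\}=\frac1{1+\k}.
\]
For $1\le t\le s\le1+\eta$, we have $P(t,1+\eta)=1$ and $h(\eta)\le R(t,s)\le1$. Let $p(t)=\big(1+\int_t^TB^2ds\big)^{-1}$, which is the optimal value coefficient when the control and terminal weights both equal $1$. Then $\Pi(t)\ge h(\eta)p(t)$, since the equilibrium cost is at least the optimal one. Also $\Pi(t)\le p(t)$, by \eqref{id} applied on $[t,1+\eta]$.

In the variable $b=\int_1^sB^2\in[0,1]$, the equilibrium state solves $dX/db=-\Pi X$, and the control energy is $\int_0^1\Pi^2X^2db$. As $\eta\to0$, $\Pi$ tends uniformly to $1/(2-b)$. For $x=1$, it follows that $X(T)\to\frac12$ and that the control energy tends to $\frac14$. Hence $P(0,0)\to(1+\k)/(4\k)$, and $P(0,0)/V(1)\to(1+\k)^2/(4\k)$.
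\end{proof}

\end{document}
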